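# Constant Dividend Barriers under Exponential Utility: the Asymptotically Sharp Fraction 7/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer whose surplus is a Brownian motion with positive drift pays dividends at a bounded rate and maximises the expected exponential utility of their present value. Eisenberg and Krühner gave computable bounds for the error of constant barrier strategies in this problem. We determine how good such strategies can be in the worst case, when the optimal certainty equivalent $c$ is large compared with the risk tolerance $1/\gamma$. For all parameter values, some constant barrier has certainty equivalent at least $\frac78c-K\sqrt{c/\gamma}$, with an absolute constant $K$. An example with vanishing discount rate and large maximal dividend rate shows that $7/8$ cannot be increased. In this example, the best barrier with $N$ adaptively chosen levels asymptotically loses a fraction between $1/(8N)$ and $1/(2N)$. In further examples with vanishing discount rate, every time-homogeneous feedback strategy loses more than 5%, and the risk-neutral barrier retains an arbitrarily small fraction of $c$.

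*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 91G05, 60H30.

## 1 Introduction

Since de Finetti [6], insurance portfolios have been valued by the dividends they can distribute before ruin. For a Brownian surplus and risk-neutral shareholders, the best rule is to pay as much as possible above a constant barrier and nothing below it; see Shreve, Lehoczky and Gaver [12] and Asmussen and Taksar [1].

Grandits, Hubalek, Schachermayer and Žigo [10] applied an exponential utility to the present value of unrestricted dividends. Assuming that a certain integral equation is solvable, they found the optimal barrier to depend on time. Bäuerle and Jaśkiewicz [2] proved that time-dependent band strategies are optimal in discrete time. The failure of stationarity for this criterion goes back to Jaquette [11] and Chung and Sobel [5], and was recently studied by Bäuerle, Pitera and Stettner [3].

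The work closest to ours is that of Eisenberg and Krühner [8]. They bound the dividend rate and use occupation estimates to control the distance between the value function and the performance of a given constant barrier. Their bound is evaluated separately for each set of parameters. It leaves open how much loss is unavoidable when the barrier is chosen as well as possible.

We measure the loss in money, that is, by certainty equivalents. Let $\mu,\sigma,\delta,\gamma,\xi,x>0$ denote the drift, volatility, discount rate, risk aversion, maximal dividend rate and initial surplus. Let $c$ be the optimal certainty equivalent and $c^q$ that of the constant barrier $q$. Our main result is

$$\lim_{L\to\infty}\ \inf\Big\{\sup_{q\ge0}\frac{c^q}{c}\ :\ \mu,\sigma,\delta,\gamma,\xi,x>0,\ \gamma c\ge L\Big\}=\frac78. \tag{1}$$

The worst case is approached with $\gamma=\mu/\sigma^2$, $x=\mu/(2\delta)$, $\delta\to0$ and $\xi\to\infty$. We also prove lower bounds on the loss of barriers with finitely many levels, of arbitrary time-homogeneous feedback strategies, and of the risk-neutral barrier used in the examples of [8]. All these lower bounds are limits as $\delta\to0$, with an initial surplus of order $\mu/\delta$. We do not know whether $\sup_qc^q\ge\frac78c$ holds without an error term.

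As in [8], no knowledge of the optimal strategy is needed. We use the classical link between risk-sensitive control with small noise and deterministic games; see Fleming and Soner [9] and Dupuis and Ellis [7]. Bayraktar and Cohen [4] applied this link to a ruin problem. Here the opponent may either depress the dividends for a long time or force ruin at once, and a constant barrier cannot protect fully against both.

Section 2 introduces the model and bounds the value function from above. Section 3 constructs a moving barrier which serves as a benchmark. The lower bounds are in Section 4 and the matching guarantee is in Section 5. Section 6 gives examples, and the appendix contains two elementary inequalities.

## 2 Motivation

A strategy is a process $C$ with values in $[0,\xi]$, progressively measurable for the filtration of a Brownian motion $W$. The surplus is
$$X^C_t=x+\mu t+\sigma W_t-\int_0^tC_s\,ds,$$
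and ruin occurs when it first reaches $0$, at time $\tau^C$. With $U(v)=(1-e^{-\gamma v})/\gamma$, put
$$V^C:=\mathbb E\Big[U\Big(\int_0^{\tau^C}e^{-\delta s}C_s\,ds\Big)\Big],\qquad c^C:=U^{-1}(V^C),$$
and $V:=\sup_CV^C$, $c:=\sup_Cc^C$. The constant barrier $q$ is the strategy $C_s=\xi\mathbf 1_{\{X^C_s>q\}}$. All feedback strategies below are well defined, because a one-dimensional equation with bounded measurable drift and constant volatility has a unique strong solution [13].

We measure time in units of $1/\delta$ and money in units of $\mu/\delta$. Four parameters remain:
$$\varepsilon:=\frac{\delta\sigma^2}{2\mu^2},\qquad k:=\frac{\gamma\sigma^2}{2\mu},\qquad r:=\frac\xi\mu,\qquad y:=\frac{\delta x}\mu .$$
From now on, rates and barriers are expressed in these units unless stated otherwise. Thus $C_s\in[0,r]$, and until the ruin time $\tau$ the surplus is
$$Y_s=y+s+\sqrt{2\varepsilon}\,W_s-\int_0^sC_u\,du.$$
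After $\tau$ we set $Y=C=0$. Define
$$z_s:=ke^{-s},\qquad Z_s:=\int_0^sz_uC_u\,du,\qquad \langle A\rangle:=-\varepsilon\log\mathbb E\big[e^{-A/\varepsilon}\big].$$
Then $w^C:=\langle Z_\infty\rangle=\varepsilon\gamma c^C$ and $w:=\sup_Cw^C=\varepsilon\gamma c$. In particular, $c^C/c=w^C/w$.

The functional $\langle\cdot\rangle$ is monotone and commutes with the addition of constants. Jensen's inequality gives $\langle\theta A\rangle\ge\theta\langle A\rangle$ for $\theta\in[0,1]$, as well as
$$\langle A\rangle\le\mathbb E_Q[A]+\varepsilon\operatorname{Ent}(Q\,|\,\mathbb P),\tag{2}$$
where the relative entropy may be computed on any $\sigma$-field for which $A$ is measurable.

For a function $\varphi(z,y)$ and $a\in[0,r]$, let
$$\mathcal G^a\varphi:=-z\varphi_z+\varepsilon\varphi_{yy}+\varphi_y-\varphi_y^2+a(z-\varphi_y).$$
By Itô's formula, the process $M^\varphi_s:=\exp\big(-(Z_s+\varphi(z_s,Y_s))/\varepsilon\big)$ satisfies, up to ruin,
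$$dM^\varphi_s=-\varepsilon^{-1}M^\varphi_s\,\mathcal G^{C_s}\varphi(z_s,Y_s)\,ds+d(\text{local martingale}).\tag{3}$$
We also apply (3) to functions built from $C^1$ functions of one variable with Lipschitz derivative, as the Itô–Tanaka formula permits.

Two functions will appear throughout:
$$B(z,y):=z(y+1-z),\qquad S(z):=z-z^2/2 .$$
They satisfy
$$B(z,y)-y=(1-z)(z-y),\qquad B(z,y)-S(z)=zy-z^2/2.\tag{4}$$
For $z>0$, let $p(z)$ be the positive root of
$$p(r-1+p)=rz,\qquad\text{equivalently}\qquad r(p-z)=p(1-p).\tag{5}$$
It increases with $z$ and lies between $z$ and $1$. Finally, put $Y^r_s:=y-(r-1)s+\sqrt{2\varepsilon}\,W_s$ and
$$\bar w(z,y):=\begin{cases}\min\{rz,\ y,\ B(z,y)\},&0\le z\le1,\\ \min\{rz,\ p(z)y\},&z>1.\end{cases}$$

**Lemma 2.1.** *Let $T$ be a stopping time. The terms $\bar w$ and $\Psi$ below are read as $0$ on $\{T=\infty\}$.*

(a) *Every strategy satisfies $w^C\le\langle Z_T+\bar w(z_T,Y_T)\rangle$. In particular, $w\le\bar w(k,y)$.*

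(b) *Suppose that $\Psi\ge\bar w$ and that $\Psi(z,\cdot)$ is nondecreasing with Lipschitz constant $z$, for all $z\le k$. Then*
$$w\le\big\langle r(k-z_T)+\Psi\big(z_T,(Y^r_T)^+\big)\big\rangle .$$

*Proof.* (a) We show that $\mathbb E[e^{-Z_\infty/\varepsilon}\,|\,\mathcal F_T]\ge M^{\bar w}_T$. This is clear on $\{T\ge\tau\}$. On $\{T<\tau\}$, it holds with $\varphi$ in place of $\bar w$ whenever $\varphi\ge0$ and the bounded process $M^\varphi$ is a local submartingale between $T$ and $\tau$. There are three such choices.

- For $\varphi=rz$ we have $\mathcal G^a\varphi=(a-r)z\le0$.
- If $z_T>1$, take $\varphi=py$ with $p=p(z_T)$. By (5), $\mathcal G^a\varphi=p-p^2+a(z-p)\le0$ for $z\le z_T$.
- If $z_T\le1$, take $\varphi=\min\{y,B\}=B-(1-z)(z-y)^+$. Then $\mathcal G^a\varphi=a(z-1)\le0$ for $y<z$ and $\mathcal G^a\varphi=-z(y-z)\le0$ for $y>z$. The local time on $\{y=z\}$ enters $\varphi(z_s,Y_s)$ with a nonpositive sign, so it can only increase $M^\varphi$.

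(b) On $\{T<\infty\}$ we have $Y_T\le(Y^r_T)^++\int_0^T(r-C_s)\,ds$ and
$$Z_T+z_T\int_0^T(r-C_s)\,ds\le r\int_0^Tz_s\,ds=r(k-z_T).$$
Also $Z_\infty\le rk$. Now apply (a). $\square$

## 3 Payout above a Moving Barrier

Let $h:=\sqrt\varepsilon$, and put $g(u):=u$ for $u\le0$ and $g(u):=h(1-e^{-u/h})$ for $u>0$. Then $g(u)\le\min\{u,h\}$. For $u>0$ and $v:=g'(u)$, we have $g(u)=h(1-v)$ and $\varepsilon g''(u)=-hv$.

**Proposition 3.1.** *Let $r\ge1$, $y=k\le1$ and $\varepsilon<1$. Let $\beta$ be a measurable function with $z_s\le\beta_s\le z_s+\Delta$ for some $\Delta\ge0$. The strategy $C_s=r\mathbf 1_{\{Y_s>\beta_s\}}$ satisfies*
$$w^C\ge k(1-\Delta)-h\big(3+\log(1/h)\big).$$

*Proof.* Let $u:=y-z-\Delta$ and $\varphi_0(z,y):=z(1-2h+g(u))$. Direct calculation gives
$$\mathcal G^a\varphi_0=z(2h-u)\quad(u<0),\qquad \mathcal G^r\varphi_0=z\big(h+(r-1)(1-v)+zv(1-v)\big)\quad(u>0).$$
The strategy pays at rate $r$ when $u>0$, so $\mathcal G^{C_s}\varphi_0\ge0$.

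Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\min\{u/h,1\}$ at $u>0$. Put $\varphi:=\varphi_0-\chi(\varphi_0-y)$. For $y\ge z$ we have $\varphi_0\le B\le y$, hence $\varphi=\varphi_0$. For $y<z$ nothing is paid, and with $\theta:=\chi'(\varphi_0-y)$ we have
$$\varphi_z=(1-\theta)\partial_z\varphi_0,\qquad\varphi_y=(1-\theta)z+\theta,\qquad\varphi_{yy}\ge-1/h .$$
Concavity of $\lambda\mapsto\lambda-\lambda^2$ yields $\mathcal G^0\varphi\ge(1-\theta)\mathcal G^0\varphi_0-h\ge-h$. By (3), $e^{-hs/\varepsilon}M^\varphi_s$ is therefore a supermartingale up to ruin.

Let $H:=\log(1/h)$. Since $\varphi(z,0)\le h$ and $\varphi\le z$, the value of $\varphi$ at time $H\wedge\tau$ is at most $h$. Optional stopping gives $w^C+h+hH\ge\varphi(k,k)=k(1-2h-\Delta)$. $\square$

Take $\Delta=0$ and recall from Lemma 2.1 that $w\le y$. For fixed $y=k\le1$ we obtain
$$w\to k\quad\text{as }\varepsilon\to0,\text{ uniformly in }r\ge1.\tag{6}$$
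In the original units, if $\gamma\le2\mu/\sigma^2$, $\xi\ge\mu$ and $x=\gamma\sigma^2/(2\delta)$, then $c\sim\mu/\delta$ as $\delta\to0$. The barrier $\gamma\sigma^2e^{-\delta t}/(2\delta)$ attains this value asymptotically.

## 4 Limits to the Goodness of Simple Strategies

Throughout this section $y=k\le1$. For a horizon $H>0$, let $Q$ be the Girsanov measure on $\mathcal F_H$ under which, before ruin,
$$dY_s=(1-2z_s-C_s)\,ds+\sqrt{2\varepsilon}\,dW^Q_s$$
with a $Q$-Brownian motion $W^Q$. Define
$$F_s:=\int_0^sz_u(Y_u-z_u)\,du,\qquad R_s:=F_s+(1-z_s)(z_s-Y_s)^+ .$$
The first term of $R$ is the interest lost relative to the moving barrier. The second is the price of a reserve that is currently too small. Note that $R\ge-1$.

**Lemma 4.1.** *For every strategy and every stopping time $T\le H$, we have $w^C\le k-\mathbb E_Q[R_T]$.*

*Proof.* After ruin, $R$ has derivative $-z_s(1-z_s)\le0$, so we may assume $T\le\tau$. On $\mathcal F_T$ we have $\varepsilon\operatorname{Ent}(Q|\mathbb P)=\mathbb E_Q\int_0^Tz_s^2\,ds$. Lemma 2.1(a) and (2) give
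$$w^C\le\mathbb E_Q\Big[Z_T+B(z_T,Y_T)+\int_0^Tz_s^2\,ds-(1-z_T)(z_T-Y_T)^+\Big].$$
By Itô's formula, $Z_s+B(z_s,Y_s)+\int_0^sz_u^2\,du+F_s$ is a $Q$-martingale up to ruin. It starts at $B(k,k)=k$. $\square$

### 4.1 Barriers with finitely many levels

An *$N$-level strategy* is given by stopping times $0=T_0\le T_1\le\dots\le T_N=\infty$ and $\mathcal F_{T_i}$-measurable levels $q_i\ge0$. It pays $C_s=r\mathbf 1_{\{Y_s>q_i\}}$ on $[T_i,T_{i+1})$. Let $c_N$ be the supremum of $c^C$ over these strategies. Thus $c_1=\sup_qc^q$.

**Theorem 4.2.** *Fix $N\ge1$ and $y=k\le1/2$. As $\varepsilon\to0$ and $r\to\infty$,*
$$1-\frac kN\le\liminf\frac{c_N}c\le\limsup\frac{c_N}c\le1-\frac{k(1-k)}{2N}.$$
*In particular, for $k=1/2$ we have $\limsup\,\sup_qc^q/c\le7/8$.*

*Proof.* For the first inequality, round $z_s$ up to a multiple of $k/N$ and apply Proposition 3.1 with $\Delta=k/N$.

For the last inequality, fix a small $\eta>0$, let $H:=\log(1/\eta)$ and assume $(r-1)\eta>1+H+3\eta$. Consider any $N$-level strategy and the event
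$$E:=\Big\{\sup_{s\le H}\big|\sqrt{2\varepsilon}\,W^Q_s\big|\le\eta\Big\}.$$
Doob's inequality gives $Q(E^c)\le2\varepsilon H/\eta^2$. Steps 1 and 2 are pathwise on $E$.

*Step 1: between revisions the surplus hardly decreases.* Put $s_i:=T_i+\eta$ and $t_i:=T_{i+1}\wedge H$, and keep only the indices with $s_i\le t_i$. We have $Y\le1+H+\eta$ on $[0,H]$, and above $q_i$ the drift is at most $1-r$. By the choice of $r$, the surplus visits $[0,q_i]$ during $[T_i,s_i]$. From then until $t_i$ it does not exceed $q_i+2\eta$. Below $q_i$ the drift is $1-2z_s\ge0$ until ruin. Hence
$$Y_s\ge\min\{Y_{s_i},q_i\}-2\eta\ge Y_{s_i}-4\eta,\qquad s\in[s_i,t_i].\tag{7}$$

*Step 2: $R$ becomes large.* Let $R^*:=\max_{s\le H}R_s$ and $\Lambda_s:=(R^*-F_s)/(1-z_s)$. On $[0,H]$ we have $\Lambda_s\ge(z_s-Y_s)^+$, and so
$$\Lambda_s'=-\frac{z_s(\Lambda_s+Y_s-z_s)}{1-z_s}\le0 .$$
Let $\Delta_i:=z_{s_i}-z_{t_i}$. By (7), $Y_s\ge z_{s_i}-\Lambda_{s_i}-4\eta$ on $[s_i,t_i]$. Integration gives
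$$F_{t_i}-F_{s_i}\ge\Delta_i^2/2-(\Lambda_{s_i}+4\eta)\Delta_i ,$$
which is the same as $(1-z_{t_i})(\Lambda_{s_i}-\Lambda_{t_i})\ge\Delta_i^2/2-4\eta\Delta_i$. Since $1/2\le1-z_{t_i}\le1$,
$$\Lambda_{s_i}-\Lambda_{t_i}\ge\Delta_i^2/2-8\eta\Delta_i .$$
The intervals $[s_i,t_i]$ cover $[0,H]$ except for a set of length at most $N\eta$. Therefore $k(1-(N+1)\eta)\le\sum_i\Delta_i\le k$. We sum over $i$ and use $\Lambda_H\ge0$ and the Cauchy–Schwarz inequality:
$$R^*=(1-k)\Lambda_0\ge\ell:=(1-k)\Big(\frac{k^2(1-(N+1)\eta)^2}{2N}-4\eta\Big).$$

*Step 3.* Let $T:=H\wedge\inf\{s:R_s\ge\ell\}$. Then $R_T\ge\ell$ on $E$, and Lemma 4.1 gives
$$w^C\le k-\ell+4\varepsilon H/\eta^2.$$
This bound does not depend on the strategy or on $r$. Let $\varepsilon\to0$, use (6), and then let $\eta\to0$. $\square$

**Remark 4.3.** In the setting of Theorem 4.2 we have $\gamma(c-c^q)\to\infty$ uniformly in $q$. Hence
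$$\frac{V-V^q}{1/\gamma-V^q}=1-e^{-\gamma(c-c^q)}\to1 .$$
In this regime, no valid upper bound for $V-V^q$, whether obtained by the method of [8] or otherwise, improves asymptotically on the trivial bound $1/\gamma-V^q$. The difference in utility can be exponentially small here, because $U$ is bounded. The loss in money is nevertheless of order $\mu/\delta$.

### 4.2 Can another time-homogeneous strategy avoid the loss?

For a measurable $f:(0,\infty)\to[0,r]$, let $c^f$ and $w^f$ refer to the strategy $C_s=f(Y_s)$. The function $f$ may depend on all parameters, including the initial surplus. We do not claim that the following constant is sharp.

**Theorem 4.4.** *Let $y=k=1/4$ and $r=1$. Then*
$$\limsup_{\varepsilon\to0}\ \sup_f\frac{c^f}{c}\le\frac{53}{56}.$$

*Proof.* By (6), it suffices to prove $w^f\le k-\frac3{224}+o(1)$ uniformly in $f$. Let $m:=\int_0^kf$.

*Case $m\ge1/28$.* Solve
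$$\varepsilon\lambda'=-\lambda(1-\lambda)+f\cdot(\lambda-k)\quad\text{a.e.},\qquad\lambda(k)=1,$$
backwards on $[0,k]$. The right-hand side is nonnegative at $\lambda=1$ and negative at $\lambda=k$, so the solution stays in $[k,1]$. Extend it by $1$ beyond $k$ and put $\varphi(y):=\int_0^y\lambda$.

Then $\mathcal G^{f(y)}\varphi$ equals $f\cdot(z-k)$ a.e. below $k$ and $f\cdot(z-1)$ above $k$. Both are nonpositive, so $w^f\le\varphi(k)$ as in Lemma 2.1. Integrating the equation and using $f\le1$, we get
$$\varepsilon\ge\int_0^k\varepsilon\lambda'\ge(1-k)m-2\int_0^k(1-\lambda).$$
Hence $w^f\le k-\frac38m+\frac\varepsilon2\le k-\frac3{224}+\frac\varepsilon2$.

*Case $m<1/28$.* Fix a small $\eta>0$, and let $H:=\log(1/\eta)$ and $b:=k-\frac1{14}-2\eta$. Put $\psi:=0$ on $[k,\infty)$ and
$$\psi(y):=\frac1\varepsilon\int_y^k\!\int_v^k\exp\Big(\frac1\varepsilon\int_v^u\big(\tfrac12-f\big)\Big)\,du\,dv,\qquad y<k.$$
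Then $\psi'\le0$, and $\varepsilon\psi''+(\frac12-f)\psi'=1$ a.e. below $k$. The exponent is nonnegative for $v\le b+\eta$ and $u\ge k-\eta$, so $\psi(b)\ge\eta^2/\varepsilon$.

Under $Q$ the drift of $Y$ is at least $\frac12-f(Y)$. Thus $\psi(Y_s)-s$ is a supermartingale up to ruin, and $Y$ reaches $b$ by time $H$ with probability at most $\varepsilon H/\eta^2$. If it does not, then $R_H\ge\int_{k\eta}^k(b-z)\,dz$. As $\eta\to0$, this integral tends to $\frac{k^2}2-\frac k{14}=\frac3{224}$. Lemma 4.1 with $T=H$ finishes the proof. $\square$

### 4.3 The risk-neutral barrier

The examples in [8, Section 5.2] use the barrier $q^*$ that is optimal for linear utility [1]. In the original units,
$$q^*=\frac1{\theta-\zeta}\log^+\frac{\zeta(\zeta-\zeta')}{\theta(\theta-\zeta')}.$$
Here $\zeta<0<\theta$ are the roots of $\frac{\sigma^2}2\lambda^2+\mu\lambda=\delta$, and $\zeta'\in(\zeta,0)$ is the negative root when $\mu$ is replaced by $\mu-\xi$. Thus $q^*\le\frac2{\theta-\zeta}\log\frac{|\zeta|}\theta=O(\log(1/\delta))$ as $\delta\to0$.

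**Proposition 4.5.** *Fix $\mu$, $\sigma$, $\xi>\mu$ and $\gamma\le2\mu/\sigma^2$, and let $x=\gamma\sigma^2/(2\delta)$. Then*
$$\limsup_{\delta\to0}\frac{c^{q^*}}c\le\frac{\gamma\sigma^2}{2\mu}\cdot\frac\xi{\xi-\mu}.$$

*Proof.* The rescaled barrier $q=\delta q^*/\mu$ tends to $0$. Once $q<k$, its hitting time $T$ has mean $(k-q)/(r-1)$. Lemma 2.1(a) and (2) with $Q=\mathbb P$ give
$$w^q\le rk\,\mathbb E[T]+q\le\frac{k^2r}{r-1}+q.$$
Now use (6). $\square$

The bound tends to $0$ with $\gamma$, so the risk-neutral barrier guarantees no positive fraction of $c$.

## 5 Goodness of the Best Constant Barrier

We now show that no choice of parameters is asymptotically worse than the one in Theorem 4.2.

**Theorem 5.1.** *There is an absolute constant $K$ such that, for all $\mu,\sigma,\delta,\gamma,\xi,x>0$, some constant barrier $q\ge0$ satisfies*
$$c^q\ge\frac78\,c-K\sqrt{c/\gamma}.$$

In Theorem 4.2 we have $\gamma c=w/\varepsilon\to\infty$. The two theorems therefore prove (1), and $7/8$ cannot be increased in Theorem 5.1. The proof is given at the end of this section.

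For nonnegative quantities, we write $A\succeq A'$ if
$$A\ge(1-\eta)A'-K\varepsilon/\eta\qquad\text{for all }\eta\in(0,1),$$
with an absolute constant $K$. This relation is transitive, with a change of $K$, and is preserved by $\langle\cdot\rangle$. It suffices to find $q$ with $w^q\succeq\frac78w$. Indeed, for $w>\varepsilon$ we then take $\eta=\sqrt{\varepsilon/w}$, while for $w\le\varepsilon$ the theorem is trivial with $K\ge1$.

### 5.1 The performance of a constant barrier

We write $w^q(k,y)$ or $w^q(k,y;r)$ to display the parameters. First,
$$w^q(k',y';r')\le w^q(k,y;r)\qquad\text{if }\ y'\le y,\quad r'\ge r,\quad r'k'\le rk.\tag{8}$$
To see this, drive both surplus processes by the same $W$. Before ruin, $Y'-Y$ is absolutely continuous and cannot increase while it is positive. Hence $Y'\le Y$, and so $Z'_\infty\le Z_\infty$.

**Lemma 5.2.** *If $r\ge1$, $k\le1$, $\frac18\le q\le0.46$ and $y\le q$, then*
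$$w^q(k,y)\succeq\min\{y,\ S(k)-k(q-y)\}.$$

*Proof.* Let $H:=1/\eta$ and $b:=S(k)-k(q-y)$, and note that $b\ge k/25$. With $h,g$ as in Section 3, put $\varphi(z,y):=S(z)-2hz+zg(y-q)$. For $u=y-q$ and $v=g'(u)$,
$$\mathcal G^0\varphi=z(2h-u)\quad(u<0),\qquad\mathcal G^r\varphi=z\big(h+(r-1)(1-v)+z(1-v^2)\big)\quad(u>0).$$
So $M^\varphi$ is a supermartingale up to ruin. We have $\varphi(z_H,\cdot)\le z_H\le\eta k$ and $2hk\le\eta k+\varepsilon/\eta$. It follows that
$$\mathbb E\big[e^{-Z_\infty/\varepsilon};\,\tau>H\big]\le\exp\Big(-\frac{(1-50\eta)b-\varepsilon/\eta}\varepsilon\Big).$$

Next, let $\psi(y):=e^{-(y\wedge q)/\varepsilon}+\varepsilon^{-1}e^{-q/\varepsilon}(y\wedge q)$. This function is nonnegative and $C^1$, with $\psi(0)=1$. The drift of $\psi(Y_s)$ is $\varepsilon^{-1}e^{-q/\varepsilon}$ below $q$ and $0$ above. Using $\varepsilon^{-1}e^{-\eta q/\varepsilon}\le8/\eta$, we get
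$$\mathbb P[\tau\le H]\le e^{-y/\varepsilon}+(1+H)\varepsilon^{-1}e^{-q/\varepsilon}\le17\eta^{-2}e^{-(1-\eta)y/\varepsilon}.$$
Add the two bounds, take logarithms and replace $\eta$ by $\eta/50$. $\square$

Now let $y>q$, and let $T$ be the first time at which $Y^r$ hits $q$. The strong Markov property gives
$$w^q(k,y)=\big\langle r(k-z_T)+w^q(z_T,q)\big\rangle,\tag{9}$$
with $w^q(0,q)=0$. For $t\in(0,\infty)$ define
$$I(t):=\frac{(y-q-(r-1)t)^2}{4t},\qquad J(t):=r(k-z_t)+I(t),\qquad\Theta(t):=J(t)+B(z_t,q).$$
Put $I(\infty):=0$ and $J(\infty):=rk$. Infima over $t$ include $t=\infty$ only if $r<1$. Completing the square shows that, for every real $\lambda$ and finite $t$,
$$I(t)\ge\lambda(y-q)-\lambda(r-1+\lambda)t.\tag{10}$$

**Lemma 5.3.** *Let $y>q\ge0$.*

(a) *For measurable $\Phi\ge0$, we have $\langle r(k-z_T)+\Phi(z_T)\rangle\succeq\inf_t\{J(t)+\Phi(z_t)\}$.*

(b) *If $r\ge1$ and $k\le1$, then $\inf_t\Theta(t)\succeq w$.*

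*Proof.* (a) On $(0,\infty)$, the time $T$ has density $(y-q)(4\pi\varepsilon t^3)^{-1/2}e^{-I(t)/\varepsilon}$. Multiplication by $e^{(1-\eta)I(t)/\varepsilon}$ gives $\eta^{-1/2}$ times the same density with $\varepsilon/\eta$ in place of $\varepsilon$. Hence
$$\mathbb E\big[e^{(1-\eta)I(T)/\varepsilon}\big]\le1+\eta^{-1/2}.$$
If $b$ denotes the infimum, then $r(k-z_T)+\Phi(z_T)\ge(1-\eta)(b-I(T))$ almost surely. The claim follows.

(b) Fix $t$. Change the drift on $[0,t]$ by a constant so that $Y^r_t$ has mean $q$. The relative entropy is $I(t)/\varepsilon$, and the new mean of $(Y^r_t)^+$ is at most $q+\sqrt{2\varepsilon t}$. Lemma 2.1(b) at time $t$ with $\Psi=B$, together with (2), gives
$$w\le\Theta(t)+z_t\sqrt{2\varepsilon t}\le\Theta(t)+\eta z_t^2t+\varepsilon/\eta .$$
Finally, $z_t^2t\le k-z_t\le\Theta(t)$. $\square$

### 5.2 The choice of the barrier

**Proposition 5.4.** *Let $r\ge1$, $k\le1$ and $y\ge k$. Put $\rho:=k/(r-1+k)$, $d:=k^2(3+\rho)/6$ and*
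$$q:=\begin{cases}\max\{1/8,\ 7k/8\},&k\le0.3,\\ k-d,&0.3<k<0.7,\\ 5/12,&k\ge0.7.\end{cases}$$
*Then $w^q\succeq\frac78\max\{k,w\}$.*

*Proof.* In the middle range we have $k^2/2\le d\le k/2$. Hence $\frac18\le q\le0.46$ in all three ranges. Also $y\ge B(k,y)\ge\max\{k,w\}$.

If $y\le q$, then $q=1/8$. By (4), $S(k)-k(q-y)\ge B(k,y)-k/8$, and Lemma 5.2 gives the claim.

Let $y>q$ and write $z=z_t$. We use $t\le(k-z)/z$ in (10), first with $\lambda=z$ and then with $\lambda=p(z)$. This gives
$$\Theta(t)\ge zy+(1-z)k\ge k,\qquad J(t)\ge p(z)(y-q).\tag{11}$$
By (11) and Lemma 5.3(b), the number $\hat w:=\min\{B(k,y),\inf_t\Theta(t)\}$ satisfies $\hat w\succeq\max\{k,w\}$. On the other hand, (9) and Lemmas 5.2 and 5.3(a) give
$$w^q\succeq\inf_t\big\{J(t)+\min\{q,S(z_t)\}\big\}.$$
It remains to show that the two quantities
$$J(t)+q=\Theta(t)-(1-z)(z-q),\qquad J(t)+S(z)=\Theta(t)-\big(zq-z^2/2\big)\tag{12}$$
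are at least $\frac78\hat w$. This holds whenever the subtracted term is at most $\Theta(t)/8$, and in particular whenever it is at most $k/8$.

*The range $k\le0.3$.* The subtracted terms are bounded by $(k-q)^+$ and $\min\{kq,q^2/2\}$, respectively. Both are at most $k/8$.

*The range $k\ge0.7$.* They are bounded by $(1-q)^2/4=49/576$ and $q^2/2=50/576$. Both are less than $0.7/8$.

*The range $0.3<k<0.7$, first quantity.* Suppose that $(1-z)(z-q)>k/8$. By Lemma A.1(b), $p=p(z)$ satisfies $p\ge k$ and $(1-p)d\le k/8$. Then (11) yields
$$J(t)+q\ge k-(1-p)d+p(y-k)\ge\tfrac78k+k(y-k)\ge\tfrac78B(k,y).$$

*The range $0.3<k<0.7$, second quantity.* Put $j:=(z-q)^+$ and $j_0:=(1-\rho)d$. By Lemma A.1(a),
$$8\big(zq-z^2/2\big)\le4q^2-4j^2\le k+4(j_0^2-j^2).$$
This settles the case $j\ge j_0$. Let $j<j_0$. We have $(r-1+k)j_0=(r-1)d$ and $8(r-1)d\le4(r-1)k\le(r-1+k)^2$, so $8j_0\le r-1+k$. Dropping $I(t)$ from $\Theta(t)$, we obtain
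$$\Theta(t)\ge k+(r-1)(k-z)-z(z-q)\ge k+(r-1+k)(j_0-j)\ge k+4(j_0^2-j^2).$$
Thus the second subtracted term in (12) is at most $\Theta(t)/8$. $\square$

*Proof of Theorem 5.1.* We find $q$ with $w^q\succeq\frac78w$. Write $P:=p(k)$.

*Case 1: $k\le1$.* If $r\ge1$ and $y\ge k$, apply Proposition 5.4. Otherwise $k':=\min\{y,rk\}$ satisfies $w\le k'\le k$. By (8) and Proposition 5.4, some $q$ satisfies
$$w^q(k,y;r)\ge w^q(k',k';r\vee1)\succeq\tfrac78k'\ge\tfrac78w .$$

*Case 2: $k>1$ and $w\le\frac45P^2$.* Take $q=0$. Lemma 2.1 gives $w\le\min\{rk,Py\}$, so $y':=w/P\le y$. By (8), (9) and Lemma 5.3(a), we have $w^0(k,y)\succeq\inf_tJ(t)$, where $J$ is formed with $y'$ and $q=0$.

Clearly $J(\infty)=rk\ge w$. For finite $t$, let $\theta:=(1-e^{-t})/t$. Then $e^{-t/2}\le\theta\le1$, so $\theta t\ge1-\theta^2$. Inequality (10) with $\lambda=\theta P$, together with (5), gives
$$J(t)\ge\theta w+(1-\theta)\theta t\,P^2\ge w\Big(\theta+\tfrac54(1-\theta)(1-\theta^2)\Big).$$
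The bracket is at least $7/8$:

- For $\theta\ge\frac35$, it is at least $\theta+2(1-\theta)^2=\frac78+2(\theta-\frac34)^2$.
- For $\frac25\le\theta\le\frac35$, it is at least $\theta+\frac45(1-\theta)\ge\frac{22}{25}$.
- For $\theta\le\frac25$, it is at least $1$.

*Case 3: $k>1$ and $w>\frac45P^2$.* Take $q=\frac25$, and note that $y\ge w/P>q$. For $z\le k$ put
$$\tilde z:=\min\{1,z,rz\},\qquad\Phi(z):=\min\{q,S(\tilde z)\}.$$
By (8) and Lemma 5.2, $w^q(z,q;r)\ge w^q(\tilde z,q;r\vee1)\succeq\Phi(z)$.

Let $\Psi(z,\cdot):=B(\tilde z,\cdot)$ for $z\le1$ and $\Psi(z,\cdot):=\bar w(z,\cdot)$ for $z>1$. This function meets the assumptions of Lemma 2.1(b). For $r<1$ and $z\le1$, the inequality $\Psi\ge\bar w$ holds because $B(\tilde z,y)$ is a convex combination of $y$ and $\tilde z=rz$. We claim that $\Psi(z,q)-\Phi(z)\le P^2/10$.

- If $z\le1$, then by (4) the difference is at most $\max\{(1-q)^2/4,\ q^2/2\}=0.09$.
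- If $z>1$ and $S(\tilde z)\ge q$, it is at most $\frac25(P-1)\le P^2/10$.
- If $z>1$ and $S(\tilde z)<q$, then $\tilde z=rz<1$. The number $b:=\Psi(z,q)$ is at most $\min\{\tilde z,Pq\}$, so the difference is at most $b-S(b)\le0.08P^2$.

Now (9) and Lemma 2.1(b), applied at the hitting time $T$ of $q$, yield
$$w^q\succeq\big\langle r(k-z_T)+\Phi(z_T)\big\rangle\ge w-P^2/10\ge\tfrac78w.\qquad\square$$

## 6 Examples

We take $\mu=0.15$ and $\sigma=1$, as in [8]. The statements below are limits as $\delta\to0$. They make no claim about the value $\delta=0.05$ used there. In each example, $c\sim0.15/\delta$.

**Example 6.1.** Let $\gamma=0.15$, $x=0.075/\delta$ and $\xi\to\infty$. The moving barrier $xe^{-\delta t}$ is asymptotically optimal. The best constant barrier retains exactly $7/8$ of $c$ in the limit. This fraction is attained by the barrier of Proposition 5.4, which is asymptotically $\frac34x$. To lose less than 1%, a piecewise constant barrier needs at least 13 levels.

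**Example 6.2.** Let $\gamma=0.075$, $\xi=0.15$ and $x=0.0375/\delta$. By Theorem 4.4, every dividend rate that depends only on the current surplus loses at least $3/56\approx5.36\%$ of $c$.

**Example 6.3.** Let $\gamma=0.2$ and $\xi=1$, as in [8], and let $x=0.1/\delta$. By Proposition 4.5, the risk-neutral barrier retains at most $40/51\approx78.4\%$ of $c$. The constant barrier of Proposition 5.4 retains at least $87.5\%$.

## A Appendix

**Lemma A.1.** *Let $r\ge1$, $0.3<k<0.7$, $\rho=k/(r-1+k)$, $d=k^2(3+\rho)/6$ and $q=k-d$.*

(a) *We have $4q^2-4(1-\rho)^2d^2\le k$.*

(b) *If $0<z\le k$ and $(1-z)(z-q)>k/8$, then $p(z)\ge k$ and $(1-p(z))d\le k/8$.*

*Proof.* (a) Expanding gives
$$k-4q^2+4(1-\rho)^2d^2=k\Big[(1-2k)^2-4k^2\rho\Big(\frac{(3+\rho)^2(2-\rho)}{36}\,k-\frac13\Big)\Big].$$
On $[0,1]$, the function $(3+\rho)^2(2-\rho)/36$ is largest at $\rho=1/3$, where it is below $0.52$. For $k\le0.64$, the subtracted term is therefore nonpositive. For $0.64<k<0.7$, it is below $0.061$, whereas $(1-2k)^2>0.078$.

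(b) Put $u:=z/k$ and $p:=p(z)$. Since $1-z\le1/(4z)$, the hypothesis implies $z-q>kz/2$. This rearranges to
$$1-u<\frac{k\rho}{3(2-k)}\le\frac{7\rho}{39}.\tag{13}$$
In particular, $u>0.82$.

Suppose that $p<k$. Then (5) gives $p/r=z/(r-1+p)\ge u\rho$, and hence
$$p-z=(1-p)\frac pr\ge0.3\cdot0.82\,\rho>\frac{7\rho}{39}>k-z.$$
This is a contradiction, so $p\ge k$.

Next, $p^2=rz-(r-1)p\le z$. Using $p\ge k$, we get
$$\frac pr=u\rho\,\frac{r-1+k}{r-1+p}\ge u\rho\,\frac kp\ge\rho\sqrt z .$$
The concave function $\sqrt k\,(2-k)$ exceeds $0.93$ on $[0.3,0.7]$, and $u^{3/2}>0.74$. Hence $3u^{3/2}\sqrt k\ge2/(2-k)$. Together with (13), this yields
$$u\Big(1+\frac pr\Big)\ge1-\frac{k\rho}{3(2-k)}+\rho\,u^{3/2}\sqrt k\ge1+\frac\rho3 .$$
Therefore $d\le\frac{kz}2(1+p/r)$. By (5), $(1-p)(1+p/r)=1-z$, and so
$$(1-p)d\le\frac{kz(1-z)}2\le\frac k8.\qquad\square$$
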